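# Ordered Weighted ℓ₁ Regression with Equicorrelated Gaussian Clusters: Optimal Weights and a Cubic Sample Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Figueiredo and Nowak showed that *ordered weighted* $\ell_1$ (OWL) regularization pays no price in sample size for exactly replicated covariates, and left open how to choose its weights. We determine the price of imperfect correlation, and the best weights, in the following model. Gaussian covariates form $r$ hidden clusters of size $m$, with correlation $\pm\rho$ within clusters and none across them. The signal is constant up to sign on each of $s\le r/2$ clusters and zero elsewhere. For every $0\le\rho<1$ we find, up to absolute constants, the number of samples that the best convex regularizer needs for exact noiseless recovery, when it is chosen without seeing the design and must work for every assignment of covariates to clusters. For many large clusters we find the sharp threshold. If $\rho\in(0,1)$ is fixed, $\log(r/s)\le s^2$, and $s$, $r/s$ and $m/s^2$ diverge, it is $\frac83\frac{1-\rho}{\rho}s^3\log(m/s^2)$. The optimum is attained by OWL with weights that decrease linearly up to rank $sm$ and are constant afterwards. We also prove that weights of this shape group the covariates exactly under noise independent of the design, with unequal cluster sizes.

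## 1 Introduction

When relevant covariates come in correlated clusters, one would like a regression method to find every member of each relevant cluster, without being told the clusters and without extra data. OSCAR (Bondell and Reich, 2008) and the larger OWL family were proposed for this purpose. Figueiredo and Nowak (2016) proved that OWL ties the coefficients of sufficiently close columns, and that $O(s\log p)$ samples suffice when the signal involves $s$ clusters of identical columns.

Their clustering condition is very demanding. For unit-norm columns and a nonzero solution, it can hold only for sample correlations within $2/(p-1)^2$ of $\pm1$.[^1] It was therefore unclear whether their conclusion survives at a correlation such as $0.9$, which weights to use, and whether some other regularizer does better. We answer these questions for equicorrelated Gaussian clusters and cluster-constant signals.

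a) We find the sample size that exact recovery requires of the best convex regularizer that does not see the design. For large clusters it is logarithmic in the cluster size, but it contains a term that is *cubic* in the number of active clusters.

b) We give explicit OWL weights that attain this sample size, with the sharp constant when the clusters are many and large. OSCAR can be worse by a factor polynomial in $r/s$.

c) We show that the failure below the threshold is robust. For symmetric regularizers, no loss function or tuning yields a unique solution that even ranks the covariates correctly.

d) We prove exact grouping under noise independent of the design, for clusters of unequal sizes and correlations.

[^1]: The condition is $\|a_i\mp a_j\|_2<\Delta_w/\|y\|_2$, where $\Delta_w$ is the smallest gap between consecutive weights. The mean weight is at least $(p-1)\Delta_w/2$, and the solution is zero unless the mean weight is below $\|y\|_2$.

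### Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|h\|_\Sigma^2=h^T\Sigma h$, and $|x|_{[i]}$ for the $i$-th largest magnitude in $x$. The columns of $A$ are $a_j$, the coordinate vectors are $e_j$, and $1_B$ is the indicator of $B$. The symbols $c,C,\lesssim,\gtrsim$ involve only absolute constants. A function is *symmetric* if it is invariant under signed permutations of the coordinates. To *clip* a number at $u$ is to project it onto $[-u,u]$.

### 1.1 Definitions and Problem Formulation

For weights $w_1\ge\dots\ge w_p>0$, the OWL norm is $\Omega_w(x)=\sum_iw_i|x|_{[i]}$. Given $y=Ax^\star+\nu$ with $A\in\mathbb R^{n\times p}$, we consider

$$\min_x\ \tfrac12\|Ax-y\|^2+\lambda\,\Omega_w(x),\tag{1}$$

$$\min_x\ \Omega_w(x)\quad\text{s.t.}\quad\|Ax-y\|\le\varepsilon\sqrt n.\tag{2}$$

We use *ramp weights*

$$w_i=t+\Delta\,(N-i)_+,\qquad t>0,\ \Delta\ge0,\ N\le p.\tag{3}$$

The choice $N=p$ gives OSCAR, and $\Delta=0$ gives the LASSO.

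**The model.** Let $p=rm$ with $r\ge2s$, let $0\le\rho<1$, and split the coordinates into blocks $G_1,\dots,G_r$ of size $m$. Let $\Sigma_0$ be the covariance of

$$\gamma_j=\sqrt\rho\,b_k+\sqrt{1-\rho}\,z_j,\qquad j\in G_k,\tag{4}$$

where the $b_k$ and $z_j$ are independent $\mathcal N(0,1)$. Let $x^0=\sum_{k\le s}\theta_k1_{G_k}$, with $0\le\theta_1\le\dots\le\theta_s$. We call $\theta$ *generic* if all these inequalities are strict.

An unknown signed permutation matrix $\Pi$, the *labelling*, hides the clusters and their signs. The signal is $x^\star=\Pi x^0$, and the rows of $A$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma=\Pi\Sigma_0\Pi^T$. For symmetric regularizers we may assume $\Pi=I$. We put $S=G_1\cup\dots\cup G_s$.

A function $f:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ *recovers* $x^\star$ if $x^\star$ is its unique minimizer on $\{x:Ax=Ax^\star\}$. A vector $x$ *sorts the clusters* if

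$$\operatorname{sign}(x_i^\star)\,x_i>|x_j|\quad\text{whenever }|x_i^\star|>|x_j^\star|.$$

For generic $\theta$, this holds whenever $\|x-x^\star\|_\infty$ is less than half the smallest gap in $0,\theta_1,\dots,\theta_s$.

The results involve the quantities

$$\kappa=\frac{1-\rho}{\rho}\in(0,\infty],\qquad v=\rho+\frac{1-\rho}{m},\qquad \ell=\log\frac rs,\qquad L=\log\Big(e+\frac{m}{1+\kappa s^2}\Big).$$

Here $v$ is the variance of a cluster average. With $\tau=\sqrt{1-\rho}\,(\sqrt{2L}+2)$, the *tuned ramp* is (3) with

$$N=sm,\qquad t=\sqrt{2\ell}+\tau,\qquad \Delta=\begin{cases}2\tau/m&\text{if }m>\kappa s^2,\\0&\text{otherwise.}\end{cases}\tag{5}$$

It depends on $r,m,s,\rho$, but not on $\theta$ or $\Pi$.

### 1.2 Preview of the Main Results and Related Work

The first theorem holds for all parameter values in the model.

**Theorem 1.1.** *Let*

$$n_0=\frac{s\,\ell}{v}+s\,\min\{m,\kappa s^2\}\,L.$$

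*(i) Let $n\ge Cn_0$ and use the tuned ramp. For each labelling, with probability at least $1-e^{-n/8}$, the following holds for all $\theta$, $\varepsilon$ and $\|\nu\|\le\varepsilon\sqrt n$: every solution of (2) satisfies $\|\hat x-x^\star\|_\Sigma\le8\varepsilon$. In particular, OWL recovers $x^\star$.*

*(ii) Let $n\le cn_0$ and let $\theta$ be generic. For every convex $f$, even one that depends on $\theta$, there is a labelling for which $f$ recovers $x^\star$ with probability at most $e^{-cn_0}$.*

*(iii) Let $n\le cn_0$ and let $\theta$ be generic. For each labelling, with probability at least $1-e^{-cn_0}$, the following holds for all symmetric convex $f$ and all $\mathcal L:\mathbb R^n\to\mathbb R\cup\{+\infty\}$: no minimizer of $\mathcal L(Ax)+f(x)$ with least Euclidean norm sorts the clusters.*

At $\rho=0$, $n_0$ is of order $sm\log(r/s)$, the usual cost of an $sm$-sparse vector. As $\rho\to1$ it falls to $s\log(r/s)$, the cost with exact replicates. If $m\le\kappa s^2$, the tuned ramp is the LASSO, so no convex regularizer improves on the LASSO by more than a constant factor. For larger clusters the constant can be identified.

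**Theorem 1.2.** *Suppose that $s$, $r/s$ and $m/(1+\kappa s^2)$ tend to infinity, with $\rho\in(0,1)$ varying arbitrarily. Let*

$$n^\star=\frac{2s}{\rho}\Big(\ell+2s\sqrt{(1-\rho)\,\ell L}+\tfrac43(1-\rho)\,s^2L\Big),$$

*and fix $\eta>0$.*

*If $n\ge(1+\eta)n^\star$, the conclusion of Theorem 1.1 (i) holds with probability tending to one, with a constant $C_\eta$ in place of $8$.*

*If $n\le(1-\eta)n^\star$ and $\theta$ is generic, the conclusions of (ii) and (iii) hold with $o(1)$ in place of $e^{-cn_0}$.*

If the clusters were known, $\ell_1$ minimization on their averages would need about $2s\ell$ samples (Donoho and Tanner, 2009). The price of not knowing them is therefore the factor

$$\frac{n^\star}{2s\ell}=\frac1\rho\Big(1+2\chi+\frac43\chi^2\Big),\qquad\chi=s\sqrt{\frac{(1-\rho)L}{\ell}}.$$

Asymptotically, no price is paid exactly when $\rho\to1$ and $(1-\rho)s^2L=o(\ell)$. On the other hand, for every $\rho>0$, OWL recovers all $sm$ nonzero coefficients from $O(\rho^{-1}s^3\log p)$ samples. For large $m$ this is far fewer than $sm$, the phenomenon seen in the toy example of Figueiredo and Nowak.

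The cube has a simple origin. An optimality certificate $A^Td$, with $\|d\|=1$, must be ordered like the coefficients. Its entries scatter by about $\sqrt{1-\rho}$ within each cluster, so its $s$ active cluster means must be spaced at least that far apart. Their squares then sum to order $(1-\rho)s^3$, whereas the design allows only about $\rho n$.

The lower bounds concern exact recovery and sorting, rather than approximate prediction, and regularizers fixed before the design is seen. Clustering the columns first (Bühlmann et al., 2013) escapes them once $n\ge C\rho^{-2}\log p$. For bounded $s$ and small $\rho$, however, OWL succeeds with far fewer samples than that.

OWL is also known as SLOPE (Bogdan et al., 2015). Weights that are optimal for estimation error under independent or well-conditioned designs are given by Su and Candès (2016) and Bellec et al. (2018). Recovery of the pattern of ties is characterized by Bogdan et al. (2022) for a fixed design, and by Hejný et al. (2024) for fixed $p$. Graczyk et al. (2025) optimize the weights for pattern recovery in precision matrices. To our knowledge, none of these gives a sample threshold for hidden correlated clusters.

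Celentano and Montanari (2022) prove barriers for a broad class of convex penalties under i.i.d. designs, and Traonmilin et al. (2021) compare regularizers through their descent cones. Closest to our lower bound is a result of Amelunxen et al. (2014): recovering a vector with distinct entries from its sorted list, by convex optimization, takes nearly $p$ i.i.d. measurements. Their cone is the analogue of ours for $m=1$.

We use Gordon's (1985) inequality as Chandrasekaran et al. (2012) and Stojnic (2013) do, and the witness method of Wainwright (2009). Our descent directions are the Pigou–Dalton transfers used by Figueiredo and Nowak.

## 2 OWL Clustering

### 2.1 Exact Grouping under Noise

This section uses a more general design. Up to a labelling, the active clusters $G_1,\dots,G_s$ have sizes $m_k\ge m$ and total size at most $N$. They are mutually independent and have the form (4), with correlations $\rho_k\in[\rho,1]$, where $0<\rho<1$. The other covariates are jointly Gaussian with unit variances and independent of the active ones, but otherwise arbitrary.

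Let $V$ be the space of vectors that are constant on each active cluster and zero outside their union $S$.

**Theorem 2.1.** *Let $x^\star\in V$, let $\nu$ be a fixed vector, and let $\lambda>0$ satisfy $\lambda\ge4\|\nu\|$. For $\delta\in(0,1)$, put $u=\sqrt{2\log(4p/\delta)}$ and use the ramp (3) with $t=u$ and $\Delta=4u\sqrt{1-\rho}/m$. If $n\ge25sw_1^2/\rho$, then with probability at least $1-\delta$ problem (1) has a unique solution $\hat x$, this solution lies in $V$, and*

$$\|\hat x-x^\star\|_\Sigma\le\frac{5\lambda w_1}{n}\sqrt{\frac s\rho}.$$

Noise independent of $A$ is covered by conditioning, and no minimum signal strength is needed. For comparable cluster sizes and $N=O(sm)$, the required sample size is

$$O\big(\rho^{-1}(s+(1-\rho)s^3)\log(p/\delta)\big).$$

Theorem 1.1 (iii) shows that the cubic term cannot be removed for large clusters.

### 2.2 Proof of Theorem 2.1

Let $P$ be the orthogonal projection onto $V$. It averages within active clusters and sets the other coordinates to zero. Define

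$$T_k(x)=\sum_{\{i,j\}\subset G_k}|x_i-x_j|,\qquad \mathcal R(x)=t\,\|x_{S^c}\|_1+\frac\Delta2\sum_{k\le s}T_k(x).$$

The first lemma is a many-coordinate form of the strong Schur convexity introduced by Figueiredo and Nowak. It needs decreasing weights only on the first $N$ ranks.

**Lemma 2.1.** *For ramp weights with $|S|\le N$, every $x$ satisfies $\Omega_w(x)\ge\Omega_w(Px)+\mathcal R(x)$.*

*Proof.* Assigning the $|S|$ largest weights to $S$ gives $\Omega_w(x)\ge\Omega_w(x_S)+t\|x_{S^c}\|_1$, where $x_S$ is $x$ set to zero outside $S$. Since $\max(|a|,|b|)=(|a+b|+|a-b|)/2$,

$$\Omega_w(x_S)=\big(t+\Delta(N-|S|)\big)\|x_S\|_1+\frac\Delta2\sum_{\{i,j\}\subset S}\big(|x_i+x_j|+|x_i-x_j|\big).$$

Hence $\Omega_w(x_S)-\frac\Delta2\sum_kT_k(x)$ is convex and invariant under permutations within each cluster. Averaging over these permutations, Jensen's inequality bounds it below by its value at $Px$, which is $\Omega_w(Px)$. □

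**Lemma 2.2.** *Let $\phi,h\in\mathbb R^m$ and $\|\phi\|_\infty\le u$. Let $h^\perp$ be $h$ minus its mean, and let $T(h)=\sum_{i<j}|h_i-h_j|$. Then:*

*(a) $\langle\phi,h^\perp\rangle\le 2u\,T(h)/m$;*

*(b) if also $\|\phi\|\le\sqrt m$, then $\langle\phi,h^\perp\rangle\le(u+2)\,T(h)/m$.*

*Proof.* Part (a) follows from $\langle\phi,h^\perp\rangle=\frac1m\sum_{i<j}(\phi_i-\phi_j)(h_i-h_j)$.

For (b), write $h$ as a constant plus a nonnegative combination of indicators of its nested level sets. Both sides are additive along this decomposition, so we may take $h=1_B$ with $|B|=xm$. Replacing $(\phi,B)$ by $(-\phi,B^c)$ if necessary, assume $x\le1/2$. The right side is $(u+2)mx(1-x)$.

The mean of $\phi$ is at most $1$ in magnitude, so the left side is at most $xm(u+1)$. This suffices when $x\le1/(u+2)$.

By Cauchy–Schwarz, the left side is also at most $m\sqrt{x(1-x)}$. This suffices when $x>1/(u+2)$, because $\sqrt{x(1-x)}\ge x$. □

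*Proof (of Theorem 2.1).* Let $\bar a_k$ be the average column of $G_k$. Its entries have variance $v_k=\rho_k+(1-\rho_k)/m_k\ge\rho$. The matrix $\Gamma$ with columns $\bar a_k/\sqrt{v_k}$ is $n\times s$ standard Gaussian. It is independent of the deviations $a_j-\bar a_k$, $j\in G_k$, and of the inactive columns.

For $h\in V$ with cluster sums $H_k$, we have $Ah=\Gamma\xi$, where $\xi_k=\sqrt{v_k}H_k$ and $\|\xi\|=\|h\|_\Sigma$. Also $\Omega_w(h)\le w_1\|H\|_1\le w_1\sqrt{s/\rho}\,\|h\|_\Sigma$.

Except with probability $(s+1)e^{-u^2/2}$,

$$\sigma_{\min}(\Gamma)\ge\sqrt n-\sqrt s-u\ge\sqrt n/2,\qquad\|\Gamma^T\nu\|_\infty\le u\|\nu\|.$$

Let $\hat x$ minimize the objective of (1) over $V$. Put $h=\hat x-x^\star$ and $d=y-A\hat x$. Optimality over $V$ gives

$$\langle d,A(x-\hat x)\rangle\le\lambda\big(\Omega_w(x)-\Omega_w(\hat x)\big)\qquad(x\in V).\tag{6}$$

Taking $x=x^\star$ yields

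$$\|Ah\|^2\le\langle\nu,Ah\rangle+\lambda\Omega_w(h)\le\tfrac54\lambda w_1\sqrt{s/\rho}\,\|h\|_\Sigma.$$

Together with $\|Ah\|\ge\frac{\sqrt n}2\|h\|_\Sigma$, this gives the stated error bound and $\|Ah\|\le\lambda/2$. Thus $\|d\|\le3\lambda/4$.

The residual $d$ depends only on $\Gamma$ and $\nu$. So, except with further probability $pe^{-u^2/2}$,

$$|\langle d,a_j\rangle|\le u\|d\|\quad(j\notin S),\qquad|\langle d,a_j-\bar a_k\rangle|\le u\sqrt{1-\rho}\,\|d\|\quad(j\in G_k,\ k\le s).$$

Lemma 2.2 (a) then gives $\langle d,A(x-Px)\rangle\le\|d\|\,\mathcal R(x)$ for every $x$. Combine this with (6) at $Px$ and with Lemma 2.1. The objective of (1) at $x$ exceeds its value at $\hat x$ by at least

$$\tfrac12\|A(x-\hat x)\|^2+(\lambda-\|d\|)\,\mathcal R(x).$$

This vanishes only if $x\in V$ and $Ax=A\hat x$, that is, only if $x=\hat x$. The total failure probability is at most $(2p+1)\delta/(4p)\le\delta$. □

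## 3 OWL Error Bounds

### 3.1 The Width of the Error Cone

We return to the model of Section 1.1, with $\Pi=I$. For $h\in\mathbb R^p$, let $H\in\mathbb R^r$ be its vector of cluster sums and $H_S=(H_1,\dots,H_s)$. Let $h_k^\perp$ be its centred restriction to $G_k$. Then

$$\|h\|_\Sigma^2=\rho\|H\|^2+(1-\rho)\|h\|^2=v\|H\|^2+(1-\rho)\sum_k\|h_k^\perp\|^2.\tag{7}$$

For a closed cone $\mathcal C$ and $\gamma$ as in (4), define the *width*

$$\omega(\mathcal C)=\mathbb E\sup\{\langle\gamma,h\rangle:h\in\mathcal C,\ \|h\|_\Sigma\le1\}.$$

For the tuned ramp, let $W$ be the Euclidean norm of the averages of $w$ over its first $s$ blocks of $m$ ranks. Then

$$W^2\le\sum_{k=1}^s\big(\sqrt{2\ell}+2k\tau\big)^2,\qquad\text{and }W^2=st^2\text{ if }\Delta=0.\tag{8}$$

**Theorem 3.1.** *Let $\mathcal C=\{h:\mathcal R(h)\le W\|H_S\|\}$ and $Q=\min\{m,1+\kappa s^2\}$. If $\Omega_w(x^\star+h)\le\Omega_w(x^\star)$, then $h\in\mathcal C$. Moreover,*

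$$\omega(\mathcal C)\le W/\sqrt v+6\sqrt{sQ}.$$

The following standard lemma converts widths into sample sizes in both directions. A convex cone is *pointed* if it contains no line.

**Lemma 3.1.** *Let $\mathcal C\ne\{0\}$ be a closed cone and $\xi>0$. Each of the following holds with probability at least $1-e^{-\xi^2/2}$.*

*(a) $\|Ah\|\ge(\sqrt n-\omega(\mathcal C)-1-\xi)\|h\|_\Sigma$ for all $h\in\mathcal C$.*

*(b) If $\mathcal C$ is convex and pointed and $\sqrt n\le\omega(\mathcal C)-1-\xi$, then $\mathcal C\cap\ker A\ne\{0\}$.*

### 3.2 Proofs

*Proof (of Lemma 3.1).* Gordon (1985) proved that, for compact subsets $U,U'$ of Euclidean unit spheres and standard Gaussian $G,g,g'$,

$$\mathbb E\min_{u\in U}\max_{u'\in U'}\langle u,Gu'\rangle\ge\mathbb E\max_{u'\in U'}\langle g',u'\rangle-\mathbb E\max_{u\in U}\langle g,u\rangle.$$

The min–max is $1$-Lipschitz in $G$, so it exceeds its mean minus $\xi$ with probability at least $1-e^{-\xi^2/2}$.

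Write $A=G\Sigma^{1/2}$, and let $\mathcal T$ be the set of unit vectors in $\Sigma^{1/2}\mathcal C$. The expected maximum of $\langle g,\cdot\rangle$ over $\mathcal T$ lies in $[\omega(\mathcal C)-1,\omega(\mathcal C)]$. Over the unit sphere of $\mathbb R^n$ it lies in $[\sqrt n-1,\sqrt n]$.

Minimizing over $\mathcal T$ and maximizing over the sphere gives (a).

With the roles exchanged, we find that every unit $u\in\mathbb R^n$ has $\langle u,Gh\rangle>0$ for some $h\in\mathcal T$. By separation, $0\in\operatorname{conv}(G\mathcal T)$. The corresponding convex combination of elements of $\mathcal T$ is nonzero by pointedness, which gives (b). □

*Proof (of Theorem 3.1).* Since $x^\star\in V$, Lemma 2.1 gives

$$\mathcal R(h)\le\Omega_w(x^\star)-\Omega_w(x^\star+Ph)\le\Omega_w(Ph)\le W\|H_S\|.$$

This is the first claim.

For the second, put $u=\sqrt{2L}$ and $a=\sqrt{2\ell}$, and note that $me^{-L}\le Q$. We use the bound $\mathbb E(|Z|-x)_+^2\le e^{-x^2/2}$ for $Z\sim\mathcal N(0,1)$ and $x\ge0$. For $h\in\mathcal C$ with $\|h\|_\Sigma\le1$, write

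$$\langle\gamma,h\rangle=\sum_{k\le s}\bar\gamma_kH_k+\sqrt{1-\rho}\sum_{k\le s}\langle z_{G_k},h_k^\perp\rangle+\sum_{j\notin S}\gamma_jh_j,$$

where $\bar\gamma_k\sim\mathcal N(0,v)$ is the mean of $\gamma$ on $G_k$. We bound the three terms using (7).

*Active means.* The first term is at most $(\sum_{k\le s}\bar\gamma_k^2/v)^{1/2}$, whose expectation is at most $\sqrt s$.

*Active deviations.* Suppose $\Delta>0$. Obtain $\phi_k$ by clipping the entries of $z_{G_k}$ at $u$ and then, if needed, scaling down to norm $\sqrt m$. Since $\operatorname{Var}\|z_{G_k}\|\le1$,

$$\mathbb E\|z_{G_k}-\phi_k\|^2\le2me^{-L}+2\,\mathbb E\big(\|z_{G_k}\|-\sqrt m\big)_+^2\le4Q.$$

By Lemma 2.2 (b) and the choice $\Delta=2\tau/m$, the second term is at most

$$\frac\Delta2\sum_{k\le s}T_k(h)+\Big(\sum_{k\le s}\|z_{G_k}-\phi_k\|^2\Big)^{1/2}.$$

The last summand has expectation at most $2\sqrt{sQ}$. If $\Delta=0$, then $Q=m$, and the same bounds hold with $\phi_k=0$.

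*Inactive clusters.* For $k>s$ and $j\in G_k$, let $b_k'$ be $b_k$ clipped at $a$. Put $\gamma_j'=\sqrt\rho\,b_k'+\sqrt{1-\rho}\,z_j$, and let $\gamma_j''$ be $\gamma'_j$ clipped at $t$. The third term is at most

$$t\|h_{S^c}\|_1+\|b-b'\|+\|\gamma'-\gamma''\|/\sqrt{1-\rho},$$

where the vectors are indexed by the inactive clusters and coordinates. Here $\mathbb E\|b-b'\|^2\le re^{-\ell}=s$.

Let $Y=(a-\sqrt\rho\,|b_k'|)/\sqrt{1-\rho}\ge0$. Since $t\ge a+\sqrt{1-\rho}\,u$,

$$\frac{\mathbb E(\gamma_j'-\gamma_j'')^2}{1-\rho}\le\mathbb E(|z_j|-u-Y)_+^2\le e^{-L}\,\mathbb E e^{-Y^2/2}.$$

A Gaussian convolution gives

$$\mathbb Ee^{-Y^2/2}\le\mathbb P(|b_k|>a)+2\,\mathbb E\exp\Big(-\frac{(a-\sqrt\rho\,b_k)^2}{2(1-\rho)}\Big)\le\big(1+2\sqrt{1-\rho}\big)e^{-\ell}.$$

Therefore $\mathbb E\|\gamma'-\gamma''\|^2/(1-\rho)\le3rme^{-L-\ell}\le3sQ$.

The remainders that depend on $h$ add up to $\mathcal R(h)\le W\|H_S\|\le W/\sqrt v$. The others have total expectation at most $(1+2+1+\sqrt3)\sqrt{sQ}\le6\sqrt{sQ}$. □

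*Proof (of Theorem 1.1 (i) and the first part of Theorem 1.2).* We have $\tau^2\lesssim(1-\rho)L$ and $(1-\rho)/v\le\min\{\kappa,m\}$. By (8), $W^2/v\lesssim n_0$ in both cases of (5). Also $sQ\lesssim n_0$. Hence $\omega(\mathcal C)+1\le\sqrt n/4$ when $n\ge Cn_0$.

Lemma 3.1 (a) with $\xi=\sqrt n/2$ gives $\|Ah\|\ge\frac{\sqrt n}4\|h\|_\Sigma$ on $\mathcal C$, a cone that does not depend on $\theta$. The error $h=\hat x-x^\star$ lies in $\mathcal C$ and satisfies $\|Ah\|\le2\varepsilon\sqrt n$. This proves (i).

In the regime of Theorem 1.2, $v\sim\rho$, $\tau\sim\sqrt{2(1-\rho)L}$ and $sQ=o(n^\star)$. Summing (8) gives $W^2\le(1+o(1))\rho n^\star$, so $\omega(\mathcal C)\le(1+o(1))\sqrt{n^\star}$. Apply Lemma 3.1 (a) with $\xi=n^{1/4}$ and conclude as before. □

## 4 Lower Bounds for Convex Regularizers

### 4.1 The Cone of Transfers

Let $\theta$ be generic and define

$$\mathcal D=\operatorname{cone}\{\pm e_j-e_i:\ x_i^0>x_j^0\}.$$

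This cone is finitely generated. It is pointed, because every generator has negative inner product with $x^0$. It contains $-e_i$ for each $i\in S$.

**Theorem 4.1.** *We always have $\omega(\mathcal D)\ge c\sqrt{n_0}$. In the regime of Theorem 1.2, $\omega(\mathcal D)\ge(1-o(1))\sqrt{n^\star}$.*

The next result explains why the ramp must stop. If it continues through all $p$ ranks, the factor $s^2$ becomes $r^2$.

**Proposition 4.1.** *Let $m\ge2$, let $\theta$ be generic, and put $n_1=s\min\{m,\kappa r^2\}$. If $n\le cn_1$, then any OSCAR norm, with weights $w_i=\lambda_1+\lambda_2(p-i)$ and $\lambda_1,\lambda_2\ge0$ not both zero, recovers $x^\star$ with probability at most $e^{-cn_1}$.*

Theorem 1.1 (ii) chooses the labelling after $f$. Appendix A shows that, for larger clusters, the cubic barrier also holds for almost every labelling.

### 4.2 Proofs

Let $M(k)$ and $M'(k)$ be the expected maximum and the expected maximum magnitude of $k$ independent standard Gaussians. We use the standard facts $M(k)\gtrsim\sqrt{\log k}$, $M'(k)\gtrsim\sqrt{\log(1+k)}$, and $M(k)\sim M'(k)\sim\sqrt{2\log k}$.

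We also use the following observation. If a random $h\in\mathcal C$ always satisfies $\|h\|_\Sigma\le B$, then $\omega(\mathcal C)\ge\mathbb E\langle\gamma,h\rangle/B$.

*Proof (of Theorem 4.1).* We build directions from two ingredients.

*Extreme coordinates of active clusters.* Fix an integer $1\le q\le m/2$. In each $G_k$, $k\le s$, fix $q$ disjoint subsets of size $\lfloor m/q\rfloor$. Let $\alpha_k^+$ put mass $1/q$ on the coordinate with the largest $z_j$ in each subset. Define $\alpha_k^-$ likewise with the smallest. These two vectors have disjoint supports, and

$$\mathbb E\langle\gamma,\alpha_k^\pm\rangle=\pm\sqrt{1-\rho}\,M(\lfloor m/q\rfloor).$$

*Extreme inactive coordinates.* Fix an integer $1\le J\le r-s$, and form $J$ disjoint batches of $R=\lfloor(r-s)/J\rfloor$ inactive clusters. For each batch and each $i\le m$, consider the $i$-th coordinates of its $R$ clusters. Select the one with the largest $|\gamma_j|$, and set $\mu_j=\operatorname{sign}(\gamma_j)/(Jm)$ there. Set all other $\mu_j$ to zero.

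The competing $\gamma_j$ are independent standard Gaussians, and each batch carries $\ell_1$ mass $1/J$. Hence, by (7),

$$\|\mu\|_1=1,\qquad\mathbb E\langle\gamma,\mu\rangle=M'(R),\qquad\|\mu\|_\Sigma^2\le v/J.$$

*The first term of $n_0$.* Take $J=s$ and $h=s\mu-\frac1m1_S$, which lies in $\mathcal D$. Then $\mathbb E\langle\gamma,h\rangle=sM'(R)$ and $\|h\|_\Sigma^2\le2sv$. Since $1+R=\lfloor r/s\rfloor\ge2$, we get $\omega(\mathcal D)^2\gtrsim s\ell/v$. When $m=1$, this already dominates $n_0$.

*The ladder.* Given $\beta\in\mathbb R_+^s$, put $F_k=\sum_{l>k}\beta_l$ for $0\le k\le s$, and let

$$h^\beta=\sum_{k=1}^{s-1}F_k\,(\alpha_k^+-\alpha_{k+1}^-)-F_0\,\alpha_1^-.\tag{9}$$

This vector transfers mass $F_k$ from cluster $k+1$ down to cluster $k$. Both $h^\beta$ and $h^\beta+F_0\mu$ lie in $\mathcal D$.

The sum of $h^\beta$ over $G_k$ is $F_k-F_{k-1}=-\beta_k$. Also $F_k^2\le s\|\beta\|^2$ and $F_0+2\sum_{k\ge1}F_k=\sum_k(2k-1)\beta_k$. Therefore

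$$\mathbb E\langle\gamma,h^\beta\rangle=\sqrt{1-\rho}\,M(\lfloor m/q\rfloor)\sum_{k\le s}(2k-1)\beta_k,\tag{10}$$

$$\|h^\beta\|_\Sigma^2\le\|\beta\|^2\Big(\rho+\frac{2(1-\rho)s^2}{q}\Big).\tag{11}$$

*The second term of $n_0$.* For $m\ge2$, take $\beta=(1,\dots,1)$ and $q=\min\{\lfloor m/2\rfloor,\lceil\kappa s^2\rceil\}$. Then $q\gtrsim\min\{m,\kappa s^2\}$ and $M(\lfloor m/q\rfloor)^2\gtrsim L$. By (10) and (11),

$$\omega(\mathcal D)^2\ge\frac{s\,M(\lfloor m/q\rfloor)^2}{1/(\kappa s^2)+2/q}\gtrsim s\min\{m,\kappa s^2\}\,L.$$

This completes the first claim.

*The sharp constant.* Take

$$q=\lceil L(1+\kappa s^2)\rceil,\qquad J=\lceil s\ell\rceil,\qquad\beta_k=\sqrt{2\ell}+(2k-1)\sqrt{2(1-\rho)L},$$

and let $h=h^\beta+F_0\mu$. Then $\log\lfloor m/q\rfloor\sim L$ and $\log R\sim\ell$, so

$$\mathbb E\langle\gamma,h\rangle=\sum_{k\le s}\beta_k\Big(M'(R)+(2k-1)\sqrt{1-\rho}\,M(\lfloor m/q\rfloor)\Big)=(1+o(1))\|\beta\|^2.$$

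The two parts of $h$ are supported on different clusters. Thus

$$\|h\|_\Sigma^2\le\|\beta\|^2\Big(\rho+\frac{2\rho}L+\frac v\ell\Big)=(1+o(1))\,\rho\|\beta\|^2.$$

Direct summation gives $\|\beta\|^2\sim\rho n^\star$, which proves the second claim. □

*Proof (of Theorem 1.1 (ii), (iii) and the second part of Theorem 1.2).* We work in the coordinates in which $\Pi=I$. By Theorem 4.1 and Lemma 3.1 (b), there is a nonzero $h\in\mathcal D\cap\ker A$ with the required probability. In Theorem 1.1, the additive $1$ in the lemma is absorbed by decreasing $c$, since $1\le n\le cn_0$.

Suppose that $x$ sorts the clusters, and let $x_i^0>x_j^0$. Replacing $(x_i,x_j)$ by $(x_j,x_i)$ changes $x$ by $(x_i-x_j)(e_j-e_i)$. Replacing it by $(-x_j,-x_i)$ changes $x$ by $(x_i+x_j)(-e_j-e_i)$. Both scalar factors are positive.

So, for small $\epsilon>0$, the point $x'=x+\epsilon h$ is a convex combination of signed permutations of $x$. It satisfies $Ax'=Ax$ and $x'\ne x$. By strict convexity of the Euclidean ball, $\|x'\|<\|x\|$.

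For symmetric convex $f$, we have $f(x')\le f(x)$. If $x$ minimizes $\mathcal L(Ax)+f(x)$, then so does the shorter vector $x'$. This proves (iii).

For arbitrary convex $f$, choose the labelling $\Pi$ that maximizes $f(\Pi x^0)$. In the present coordinates the regularizer is $f\circ\Pi$, and it is at most $f(\Pi x^0)$ on the convex hull of the signed permutations of $x^0$. Taking $x=x^0$ above shows that $x^0$ is not its unique feasible minimizer. This proves (ii). □

*Proof (of Proposition 4.1).* For $h$ supported on $S$, the directional derivative of OSCAR at $x^0$ is

$$\sum_{k\le s}\Big(\bar w_kH_k+\frac{\lambda_2}2T_k(h)\Big),$$

where $\bar w_k\ge\lambda_1+\lambda_2p/2$ is the mean weight on the ranks occupied by $G_k$. With $q=\lfloor m/2\rfloor$, take

$$h=\sum_{k\le s}(\alpha_k^+-\alpha_k^-)-\frac{3}{rm}1_S.$$

Then $H_k=-3/r$ and $T_k(h)\le2m$, so the derivative is negative.

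The finitely many possible values of $h$ generate a cone whose nonzero elements are strict descent directions. This cone is pointed, since its generators have negative coordinate sums. Moreover,

$$\mathbb E\langle\gamma,h\rangle\gtrsim s\sqrt{1-\rho},\qquad\|h\|_\Sigma^2=s\Big(\frac{9v}{r^2}+\frac{2(1-\rho)}q\Big).$$

Its squared width is therefore at least a constant times $n_1$, and Lemma 3.1 (b) applies. □

## 5 Conclusion

For equicorrelated Gaussian clusters and cluster-constant signals, we have determined how many samples exact recovery requires of a convex regularizer that does not see the design. The absence of a price for replicated covariates is one end of a transition governed by $(1-\rho)s^2$. Beyond that transition the cost for large clusters is cubic in $s$. OWL with a stopped ramp attains the optimal order for all parameters, and the optimal constant when $s$, $r/s$ and $m/(1+\kappa s^2)$ diverge.

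Two questions remain open: the sharp constant when $m$ is comparable to $\kappa s^2$, and the optimal weights when cluster sizes vary widely.

## Appendix A: Random Labellings

**Theorem A.1.** *Let $\rho\in(0,1)$ and $\kappa s^3\ge1$, and suppose that*

$$s\to\infty,\qquad L'=\log\frac{m}{s(1+\kappa s^2)}\to\infty.$$

*Let $\theta$ be generic, let $f$ be convex, and let the labelling be uniformly random. Fix $\eta>0$ and put $n'=\frac83\kappa s^3L'$. If $n\le(1-\eta)n'$, then $f$ recovers $x^\star$ with probability tending to zero.*

For fixed $\rho$, with $\log m/\log s\to\infty$ and $\ell\le s^2$, we have $n'\sim n^\star$. In that case a random labelling is as hard as the worst one.

*Proof.* Let $\mathcal D_\Pi$ be the cone generated by the vectors $x-x^0$, where $x\neq x^0$ ranges over the signed permutations of $x^0$ with $f(\Pi x)\le f(\Pi x^0)$. It is pointed, because $\langle x^0,x-x^0\rangle<0$. Recovery fails if it contains a nonzero vector in the kernel of $A\Pi$, a matrix with $\mathcal N(0,\Sigma_0)$ rows.

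Take $\gamma$ as in (4), independent of $\Pi$. Put $K=\lceil sL'\rceil$ and $q=\lceil L'(1+\kappa s^2)\rceil$. Define $u$ by $m\,\mathbb P(Z>u)=2(K+1)q$, so that $u\sim\sqrt{2L'}$.

Call a coordinate *high* if $z_j\ge u$ and *low* if $z_j\le-u$. By the Chernoff bound, with probability $1-o(1)$ each active cluster has at least $(K+1)q$ coordinates of each kind. Condition on such a $\gamma$. We form $s$ families of points $x^0,x^1,\dots,x^K$, each using disjoint sets $B_0,\dots,B_K$ of size $q$.

- For $1\le k<s$, choose $B_0$ among the low coordinates of $G_{k+1}$, and $B_1,\dots,B_K$ among the high coordinates of $G_k$. Obtain $x^i$ from $x^0$ by swapping the values on $B_0$ and $B_i$.
- For $k=0$, choose all the sets among the low coordinates of $G_1$. Obtain $x^i$ by flipping the signs of $x^0$ on $B_0\cup B_i$.

In each family, some signed permutation exchanges $x^0$ with $x^i$ and fixes the other members. It swaps $B_0$ with $B_i$, and also changes their signs when $k=0$. Since $\Pi$ is uniform, all members are equally likely to be the strict minimizer of $f\circ\Pi$ within the family. So $x^0$ is that minimizer with probability at most $1/(K+1)$.

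With probability at least $1-s/(K+1)=1-o(1)$, every family therefore contains some $x^i$, $i\ge1$, with $x^i-x^0\in\mathcal D_\Pi$. For $k\ge1$, let $\alpha_k^+$ and $\alpha_{k+1}^-$ be the uniform probability vectors on this $B_i$ and on $B_0$. For $k=0$, let $\alpha_1^-$ be uniform on $B_0\cup B_i$.

The ladder (9) with $\beta_k=2k-1$ then lies in $\mathcal D_\Pi$. As in (10) and (11),

$$\langle\gamma,h^\beta\rangle\ge\sqrt{1-\rho}\,u\|\beta\|^2-\sqrt\rho\sum_{k\le s}b_k\beta_k,\qquad\|h^\beta\|_{\Sigma_0}^2\le\rho\|\beta\|^2(1+2/L').$$

Here $\|\beta\|^2\sim\frac43s^3$, and $\sum_kb_k\beta_k/\|\beta\|$ is standard Gaussian. Since $n'\to\infty$, the supremum defining $\omega(\mathcal D_\Pi)$ exceeds $(1-\eta/4)\sqrt{n'}$ with probability $1-o(1)$ over $(\Pi,\gamma)$.

For all but a fraction $o(1)$ of labellings, this event has conditional probability at least $1/2$. Gaussian concentration then gives $\omega(\mathcal D_\Pi)\ge(1-\eta/4)\sqrt{n'}-2$. Since $\sqrt n\le(1-\eta/2)\sqrt{n'}$, Lemma 3.1 (b) completes the proof. □
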